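# Wild Trees: A Sharp Trimming Threshold for Random Forests on Typical Boolean Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trimming the trees of a random forest often improves its probability forecasts. We prove that it can remove an error that tuning cannot. The response in our model follows one of two distributions, selected by a Boolean function of $s$ uniform binary predictors that are mixed with many noise predictors. The trees are Breiman's, and either their terminal nodes are large or the response is noiseless. We let the sample size grow, and then $s$. For almost every Boolean function, the risk of the averaged forest stays bounded away from zero, whatever the number of trees and the number of candidate predictors per split. Now suppose that the trees are numerous and deep enough, and that each split considers a vanishing fraction of the predictors. Then, at almost every point, a universal fraction $\alpha^*$ of the trees fails to resolve the signal, where $0.09<\alpha^*<0.49$. Trimming at any level above $\alpha^*$ drives the risk to zero. With large terminal nodes the threshold is sharp, and we identify the limiting pool at every trimming level.

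**Keywords:** wisdom of crowds • linear opinion pool • trimmed opinion pool • hit rate • random forest • correlation immunity

## 1. Introduction

A firm that forecasts with a random forest (Breiman 2001) consults a crowd of several hundred trees and must combine their opinions. The standard choice is the linear opinion pool, which averages the trees' distribution functions (Meinshausen 2006). An alternative is the trimmed opinion pool of Jose et al. (2014), which discards the highest and lowest values before averaging. Its extreme case is the median forecast studied by Hora et al. (2013).

Grushka-Cockayne et al. (2017) found that trimming improved the forest on six of seven data sets. They suggested that part of the gain comes from removing "wild" trees, which miss an important predictor. Their theorems concern a stylized crowd of forecasters, so the benefit to an actual forest remained an empirical hypothesis. Three questions were left open. Do wild trees persist as data accumulate? Can trimming achieve anything that tuning the forest cannot? How much should be trimmed?

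We answer these questions for a standard test bed of tree methods, in which a Boolean function of a few binary predictors is hidden among many irrelevant ones. Our results hold for all but a vanishing fraction of such functions. Throughout, terminal nodes are large or the response is noiseless.

Our first result is that averaging fails under every tuning in which each tree receives polynomially many rows. On a constant fraction of the predictor space, a greedy tree enters a region where the signal still varies but no single predictor is informative. The tree then splits on noise. At a given point all such trees err in the same direction, so their errors survive averaging.

Our second result is that trimming succeeds. If the trees are deep enough and each split considers a small fraction of the predictors, then different trees go wild in different places. At almost every point, the fraction of wild trees is close to one constant, $\alpha^*$. We prove that $\alpha^*<1/2$, so the wild trees can be trimmed away. With large terminal nodes, the limiting risk falls strictly as the trimming level rises to $\alpha^*$ and is zero from there on. The threshold does not depend on the signal or on the response distributions.

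The closest earlier work is by Tan et al. (2024), who study the same predictors. They show that greedy trees and their averages fail when the regression function lacks the merged-staircase property. They also show that a tree succeeds when the property holds and the Fourier coefficients are generic. A typical Boolean function is covered by neither statement, because it has the property but its coefficients lie on a lattice. We adapt their coupling argument in Lemma 1. Functions with no informative predictor are a known obstacle for greedy trees (Page and Ray 2003, Hellerstein et al. 2009), and Blanc et al. (2021) construct further hard targets. The obstacle here arises inside almost every target.

Consistency theorems for forests impose additivity or a guaranteed decrease in impurity (Scornet et al. 2015, Syrgkanis and Zampetakis 2020, Chi et al. 2022). Chetverikov et al. (2026) prove that small terminal nodes cause inconsistency when the response is noisy. Their mechanism is variance. Ours is a bias that remains with large nodes and with no noise. Medians of trees have been proposed for robustness (Bühlmann 2003, Roy and Larocque 2012), and for trees that report zero or one, the median is Breiman's majority vote. We know of no earlier theorem that separates trimming from averaging on typical signals or that locates a trimming threshold.

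Our results also bear on the theory of opinion pools. An average of distinct calibrated forecasts is too disperse (Hora 2004, Gneiting and Ranjan 2013). Satopää (2017) shows that, with finite information, any aggregate lying strictly between the extreme calibrated forecasts is inefficient. A forest supplies a natural crowd in which the truth sits at one extreme and most members report it. The trimmed pool can then recover the truth, although each member is wrong in many places.

## 2. Forecasting Environment

### 2.1. Information Structure and Forest

The predictors $\mathbf x=(x_1,\dots,x_q)$ are uniform on $\{-1,1\}^q$. The first $s$ are *relevant*, and the rest are *noise*. The forest is not told which are which. A *signal* is a function $f:\{-1,1\}^s\to\{0,1\}$, and we write $f(\mathbf x)$ for $f(x_1,\dots,x_s)$. The response follows

$$(y\mid \mathbf x)\sim G_{f(\mathbf x)},$$

where $G_0$ and $G_1$ are cumulative distribution functions (cdfs) on $[0,1]$ with different means $\mu_0$ and $\mu_1$. This structure covers both binary events and continuous quantities. The training set has $n$ independent rows.

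Each of $k$ trees draws $a$ rows, with or without replacement. At every node, the tree draws `mtry` candidates uniformly from the $q$ predictors. We write $\gamma=\texttt{mtry}/q$. Among the candidates that vary over the node's rows, the tree splits on the one that most reduces the sum of squares. Ties are broken by a fresh random ordering of the predictors. A node is terminal if it holds at most $\nu$ rows, counting repeats, or if no candidate varies.

Tree $i$ reports the empirical cdf $F_i(z\mid\mathbf x)$ of the responses in the terminal node containing $\mathbf x$. For $0\le\alpha<1/2$, the trimmed opinion pool $\hat F_\alpha(z\mid\mathbf x)$ averages these $k$ values after deleting the $\lfloor\alpha k\rfloor$ smallest and the $\lfloor\alpha k\rfloor$ largest. Thus $\hat F_0$ is the linear opinion pool. We let $\hat F_{1/2}$ be the median.

The *risk* of a forecast is

$$R(F)=E\int_0^1\big(F(z\mid\mathbf x)-G_{f(\mathbf x)}(z)\big)^2\,dz,$$

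where the expectation covers the data, the trees, and a new point $\mathbf x$. This is the excess continuous ranked probability score, which for a binary event is the excess Brier score. Let $\Delta=\int_0^1(G_1-G_0)^2\,dz$.

A *tuning* is a deterministic choice of the sampling scheme and of $a,\gamma,\nu,k$ for each $n$. It may depend on $f$, $G_0$, and $G_1$.

**Assumption 1 (Many Noise Predictors).** *The signal and the cdfs $G_0,G_1$ are fixed as $n\to\infty$. For some $c>0$, $(\log n)^{1+c}\le q\le n^{1/c}$ and $n^c\le a\le n$.*

**Assumption 2 (Terminal Nodes).** *Either* (a) *$\nu\ge(\log n)^5$, or* (b) *$G_0$ and $G_1$ are point masses, and $\nu\ge1$ is arbitrary.*

**Definition 1 (Almost Every Signal).** A statement holds for almost every signal if the fraction of the $2^{2^s}$ signals for which it holds tends to one as $s\to\infty$.

The limit in $n$ is therefore taken first. In all of our results, the exceptional signals do not depend on $G_0$, $G_1$, $q$, or the tuning.

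**Definition 2 (Diverse Tuning).** A tuning is diverse if $k\to\infty$, $\gamma\to0$, and $\gamma\log(a/\nu)\to\infty$.

The last condition says that a given predictor is offered many times along a path. For example, with $a=n$, $\nu\le\sqrt n$, and $k\to\infty$, the choice $\texttt{mtry}=\lceil q/\sqrt{\log n}\,\rceil$ is diverse. So is the classification default $\texttt{mtry}=\lfloor\sqrt q\rfloor$ when $q=o(\log^2 n)$.

### 2.2. Traps and Wild Trees

A *cell* is a subcube of $\{-1,1\}^s$. We identify a cell of dimension $m$ with the restriction $h:\{-1,1\}^m\to\{0,1\}$ of the signal to it. Its *Chow parameters* (Chow 1961) are

$$w(h)=\sum_{\mathbf v}h(\mathbf v),\qquad g_j(h)=\sum_{\mathbf v}v_j\,h(\mathbf v).$$

A free predictor $j$ of the cell is *visible* if $g_j(h)\ne0$ and *hidden* otherwise.

**Definition 3 (Trap).** A cell is a trap if the signal is not constant on it and no predictor is visible.

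Traps are the nonconstant correlation-immune functions. The smallest is the exclusive-or of two bits.

The *ideal path* of a point $\mathbf x$ starts from the whole cube. While a visible predictor exists, the path picks one uniformly at random and moves to the half that contains $\mathbf x$. It ends in a constant cell or in a trap. (Mei et al. 2024 use related population processes to study the random choice of candidates.) Let $\xi$ be the fraction of the final cell on which the signal differs from $f(\mathbf x)$. Then $\xi>0$ exactly when the path is trapped. Let $P_{f,\mathbf x}$ denote the law of $\xi$.

**Example 1.** Let $s=3$, and let $f=1$ when exactly one predictor equals $1$. All three predictors are visible. If the first split is on $j$ and $x_j=-1$, the remaining signal is an exclusive-or. If $x_j=1$, the path goes on to a constant cell. Whichever predictor comes first, half of the points are trapped, but which half depends on the choice. □

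As $s$ grows, the traps spread evenly over the points. All proofs appear in the appendix.

**Proposition 1.** *There is a law $P^*$ on $[0,1]$ with the following property. For every $\varepsilon>0$ there are $C,\kappa>0$ such that, for all $s$ and all Borel sets $A$,*

$$\Pr\big(|P_{f,\mathbf x}(A)-P^*(A)|>\varepsilon\big)\le Ce^{-\kappa\sqrt s},$$

*where $f$ and $\mathbf x$ are independent and uniform.*

Define the *wild fraction* $\alpha^*=P^*((0,1])$. It is the limit of $\alpha_s$, the probability that the ideal path is trapped for a random signal on $s$ bits. For $\alpha<1/2$, define

$$\beta_\alpha=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}Q^*(u)\,du,$$

where $Q^*$ is the quantile function of $P^*$.

**Proposition 2.** *We have $0.09<\alpha^*<0.49$ and $\beta_0>0.03$. The function $\beta_\alpha$ is strictly decreasing on $[0,\alpha^*]$ and zero on $[\alpha^*,1/2)$.*

The first values are $\alpha_2=0.125$, $\alpha_3\approx0.172$, and $\alpha_4\approx0.195$, which suggests that the bounds are conservative. What matters below is that wild trees persist and that they are a minority.

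## 3. Pooling the Trees

### 3.1. The Linear Opinion Pool

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds for almost every signal. For all $G_0,G_1$ and every tuning satisfying Assumptions 1 and 2,*

$$\liminf_{n\to\infty}R(\hat F_0)\ge c_0\Delta.$$

The theorem covers a single tree, bagging, the default $\texttt{mtry}=q/3$, and arbitrarily large forests. The constant from our proof is very small, but it does not shrink with $s$. For diverse tunings with large nodes, Theorem 2 gives the exact constant, $\beta_0^2$.

### 3.2. The Trimmed Opinion Pool

For $0\le\theta\le1$, let

$$H_\theta(z\mid\mathbf x)=(1-\theta)\,G_{f(\mathbf x)}(z)+\theta\,G_{1-f(\mathbf x)}(z).$$

This forecast puts weight $\theta$ on the wrong distribution, and its risk is $\theta^2\Delta$.

**Theorem 2.** *Consider diverse tunings satisfying Assumption 1.*

(a) *For each $\alpha\in(\alpha^*,1/2]$ there is $\kappa>0$ such that, for almost every signal, every such tuning satisfying Assumption 2 has*

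$$\limsup_{n\to\infty}R(\hat F_\alpha)\le e^{-\kappa\sqrt s}.$$

(b) *Let $\alpha\in[0,1/2)$ and $\varepsilon>0$. For almost every signal, every such tuning satisfying Assumption 2(a) has*

$$\limsup_{n\to\infty}E\sup_z\big|\hat F_\alpha(z\mid\mathbf x)-H_{\beta_\alpha}(z\mid\mathbf x)\big|\le\varepsilon,$$

*and hence $\limsup_n|R(\hat F_\alpha)-\beta_\alpha^2\Delta|\le2\varepsilon$.*

Together, the theorems show that trimming beats the best-tuned linear pool by a factor that grows without bound in $s$. Part (b) and Proposition 2 show that, with large nodes, the limiting risk vanishes if and only if $\alpha\ge\alpha^*$. The same threshold governs point forecasts, because the mean of $H_\theta$ misses the true mean by $\theta|\mu_1-\mu_0|$.

It also governs calibration. The *hit rate* of a central $1-2u$ prediction interval is $\Pr(u\le F(y\mid\mathbf x)\le1-u)$.

**Proposition 3.** *In the setting of Theorem 2(b), let $G_0$ and $G_1$ be continuous, with the support of $G_0$ to the left of the support of $G_1$. Fix $0<u<1/2$ and $\varepsilon>0$. For almost every signal and all large $n$, the hit rate of $\hat F_\alpha$ is within $\varepsilon$ of*

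$$\frac{1-u-\max(u,\beta_\alpha)}{1-\beta_\alpha}.$$

*This value exceeds $1-2u$ if $\alpha<\alpha^*$ and equals $1-2u$ otherwise.*

The linear pool's hit rates are thus too high, as they were in the data of Grushka-Cockayne et al. (2017). Here one trimming level corrects all central intervals at once.

The fraction of candidate predictors need not vanish. It can be a small constant chosen without knowledge of $s$.

**Proposition 4.** *For each $\alpha\in(\alpha^*,1/2]$ and $\varepsilon>0$ there is $\gamma_0>0$ such that the following holds for almost every signal. Under Assumptions 1 and 2, if $k\to\infty$, $\gamma\le\gamma_0$, and $\gamma\log(a/\nu)\to\infty$, then $\limsup_nR(\hat F_\alpha)\le\varepsilon$.*

Finally, the possible loss from trimming is bounded.

**Proposition 5.** *Under Assumptions 1 and 2, for every signal, every tuning, and every $\alpha\in[0,1/2]$,*

$$R(\hat F_\alpha)\le(1-\alpha)^{-2}R(\hat F_0)+o(1).$$

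## 4. Conclusion

In our environment, the choice of opinion pool determines whether a random forest can learn a typical signal. Wild trees are as important as Grushka-Cockayne et al. (2017) suspected, but their origin is different from the one those authors proposed. A wild tree in a diverse forest is offered the missing predictors many times. It rejects them because its earlier splits have made them look useless. Random candidate sets scatter these mistakes across the predictor space, and trimming then removes them.

The results have limits. The predictors are uniform and binary, and the signal takes two values. For fixed $s$, we show that the trimmed risk is small, not that it is zero. Small terminal nodes with a noisy response are not covered. Theorem 1 includes $\texttt{mtry}=q/3$, but our positive results are proved only for small candidate fractions. Whether the wild trees form a minority at almost every point under that default remains open.

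## Appendix

Let $b_d=\binom{2^d}{2^{d-1}}2^{-2^d}$, the largest point probability of a binomial variable with $2^d$ fair trials. The standard bound on central binomial coefficients gives $b_d\le0.8\cdot2^{-d/2}$. A *random function* has independent fair values. A given predictor of a random function on $m$ bits is hidden with probability $b_m$.

**Proof of Proposition 1.** Generate the ideal path from a uniform ordering of the $s$ predictors, independent of $f$. Follow the ordering as long as the next predictor is visible. The first time it is hidden, abandon the ordering and use fresh uniform choices among the visible predictors. This construction gives the correct law.

Fix $M\le s$. The probability of abandoning the ordering above dimension $M$ is at most $\sum_{m>M}b_m\le2^{1-M/2}$. For a set $I$ of $M$ predictors, let $\Phi_I$ be the probability that $\xi\in A$ for an ideal path started in the cell through $\mathbf x$ with free predictors $I$. Let $U$ be the average of $\Phi_I$ over all such $I$. Then

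$$E|P_{f,\mathbf x}(A)-U|\le2^{1-M/2}.\tag{1}$$

Write $P_s=E[P_{f,\mathbf x}]$. Because $E\Phi_I=P_M(A)$, inequality (1) shows that $P_s$ converges in total variation to a law $P^*$, with $|P_M(A)-P^*(A)|\le2^{1-M/2}$.

Now condition on $\mathbf x$ and $f(\mathbf x)$. By symmetry under reflections and under $f\mapsto1-f$, each $\Phi_I$ still has mean $P_M(A)$. Cells with disjoint sets $I$ share only the point $\mathbf x$, so their $\Phi_I$ are independent. Hence $U$ is an average of averages of $\lfloor s/M\rfloor$ independent variables in $[0,1]$. As in Hoeffding (1963), convexity of the exponential gives

$$\Pr(|U-P_M(A)|>t)\le2\exp(-2\lfloor s/M\rfloor t^2).$$

Take $M=\lfloor\sqrt s\rfloor$ and $t=\varepsilon/3$, and apply Markov's inequality to (1). □

**Proof of Proposition 2.** Let $\tau(h)$ be the probability that the ideal path of a uniform point is trapped when it starts from $h$. View a random function on $d+1$ bits as two independent halves $h$ and $h'$. Its last predictor is visible when $w(h')\ne w(h)$. Let $Z$ be the number of $j\le d$ with $g_j(h')=-g_j(h)$; these are the other hidden predictors. Symmetry among predictors and halves gives

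$$\alpha_{d+1}=\omega_{d+1}+E[\rho(h)\tau(h)],\qquad \rho(h)=E\Big[\frac{d+1}{d+1-Z}\,\mathbf 1\{w(h')\ne w(h)\}\,\Big|\,h\Big],\tag{2}$$

where $\omega_{d+1}$ is the probability that the function is itself a trap.

*Small dimensions.* Two of the 16 functions on two bits are traps, so $\alpha_2=1/8$. Table 1 classifies the functions on three bits. Where two values of $w$ are listed, the counts apply to each, and the description refers to the smaller value.

**Table 1.** Functions on Three Bits

| $w$ | $g$, up to order and signs | Set where $h=1$ | Vectors $g$ | Functions per vector | Sum of $\tau$ |
|---|---|---|---|---|---|
| 0, 8 | (0,0,0) | empty | 1 | 1 | 0 |
| 1, 7 | (1,1,1) | vertex | 8 | 1 | 0 |
| 2, 6 | (2,2,0) | edge | 12 | 1 | 0 |
| 2, 6 | (2,0,0) | face diagonal | 6 | 2 | 6 |
| 2, 6 | (0,0,0) | antipodal pair | 1 | 4 | 4 |
| 3, 5 | (3,1,1) | three corners of a face | 24 | 1 | 0 |
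| 3, 5 | (1,1,1) | edge and far vertex, or triangle | 8 | 4 | 8 |
| 4 | (4,0,0) | face | 6 | 1 | 0 |
| 4 | (2,2,2) | vertex and its neighbors | 8 | 1 | 0 |
| 4 | (2,2,0) | nonplanar path | 12 | 2 | 0 |
| 4 | (2,0,0) | three corners and far vertex | 6 | 4 | 0 |
| 4 | (0,0,0) | parity of two or three bits | 1 | 8 | 8 |

A face diagonal has $\tau=1/2$. The 24 sets made of an edge and a far vertex have $\tau=1/6$, and the eight triangles have $\tau=1/2$. Thus $\alpha_3=44/256$.

For $d=3$, Table 1 gives the following sums of $4/(4-Z)$ over the functions $h'$ of each weight.

| $g(h)$ | $w(h')=0$ or $8$ | 1 or 7 | 2 or 6 | 3 or 5 | 4 |
|---|---|---|---|---|---|
| (0,0,0) | 4 | 8 | 56 | 56 | 132 |
| (2,0,0) | 2 | 8 | 48 | 56 | 344/3 |
| (1,1,1) | 1 | 15 | 28 | 94 | 70 |

Summing over $w(h')\ne w(h)$ gives $256\rho=884/3,\ 324,\ 252,\ 248$ for the four rows of Table 1 with $\tau\neq0$, in order. A four-bit function has no visible predictor when its halves have equal $w$ and opposite $g$. Summing the squared numbers of functions per vector gives 648 such functions, of which two are constant. Therefore

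$$\alpha_4=\frac{646+12\cdot\frac{884}3+8\cdot324+16\cdot252+8\cdot248}{65536}=\frac{646+12144}{65536}\in(0.195,\,0.1952).$$

*Upper bound.* Let $d\ge4$. Let $p_i$ be the largest point probability of $(g_1(h'),\dots,g_i(h'))$, with $p_0=1$. The identity

$$\frac{d+1}{d+1-Z}=\sum_{i=0}^d\binom Zi\Big/\binom di$$

gives $\rho\le\sum_{i=0}^dp_i$.

Group the points of the cube by their first $i$ coordinates, up to a common sign. Then $(g_1,\dots,g_i)=\sum_{\mathbf u}S_{\mathbf u}\mathbf u$, where $\mathbf u$ ranges over $\{1\}\times\{-1,1\}^{i-1}$ and the $S_{\mathbf u}$ are independent centered binomials with $2^{d-i+1}$ trials. Conditioning on all terms except those of $i$ linearly independent directions yields

$$p_1\le b_d,\qquad p_2\le b_{d-1}^2,\qquad p_3\le b_{d-2}^3.$$

For $i=4$, the eight directions form two orthogonal bases, according to the parity of their minus signs. For the sum over either basis, the squared point probabilities add up to $b_{d-2}^4$. The Cauchy–Schwarz inequality then gives $p_i\le p_4\le b_{d-2}^4$ for $i\ge4$. Consequently $\omega_{d+1}\le b_{d-1}^4$ and

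$$\rho\le\Lambda_d:=1+b_d+b_{d-1}^2+b_{d-2}^3+(d-3)b_{d-2}^4.$$

To five decimals, $b_2,\dots,b_7$ are $0.375$, $0.27344$, $0.19638$, $0.13995$, $0.09935$, and $0.07039$. So $\Lambda_4,\dots,\Lambda_7$ are at most $1.344$, $1.211$, $1.131$, and $1.085$. The bound $b_d\le0.8\cdot2^{-d/2}$ gives $\sum_{d\ge8}b_d<0.171$ and $\sum_{d\ge8}(\Lambda_d-1)<0.183$. Hence $\prod_{d\ge4}\Lambda_d<2.4$. Similarly, $\sum_{d\ge4}\omega_{d+1}<0.008$. By (2),

$$\alpha^*\le2.4\,(0.1952+0.008)<0.49.$$

*Lower bounds.* We have $\rho\ge1-b_d$ and $\prod_{d\ge4}(1-b_d)>0.47$, so $\alpha^*>0.47\,\alpha_4>0.09$. The same lower recursion applies to the mean of $\xi$. In a trap of dimension at most three, the share of ones is $1/4$, $1/2$, or $3/4$, so $\xi$ averages at least $3/8$ there. Thus

$$\beta_0\ge0.47\cdot\frac38\cdot\frac{12144}{65536}>0.03.$$

*Monotonicity.* The function $Q^*$ is zero below $1-\alpha^*$ and positive above it. So $\beta_\alpha=0$ for $\alpha\ge\alpha^*$. For $\alpha<\alpha^*$, $\beta_\alpha$ equals $(\alpha^*-\alpha)/(1-2\alpha)$ times the average of $Q^*$ over $[1-\alpha^*,1-\alpha]$. The first factor is strictly decreasing because $\alpha^*<1/2$. The second is positive and nonincreasing. □

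The next lemma connects actual trees to cells. Follow a new point $\mathbf x$ down one tree. The *cell* of a node is determined by the relevant predictors already used. A *turn* is a node on the path that has more than $\nu$ rows and a visible candidate. Let $\theta$ be the fraction of rows in the terminal node whose signal differs from $f(\mathbf x)$.

**Lemma 1.** *Fix a signal and a tuning satisfying Assumption 1. Statements* (a)–(c) *hold with probability tending to one.*

(a) *Every turn is split on a visible candidate whose $|g_j|$ is largest among the visible candidates. Every other split on the path uses a noise predictor.*

(b) *If $\gamma\log(a/\nu)\to\infty$, the terminal cell has no visible predictor.*

(c) *If also $\gamma\to0$, the terminal cell is the final cell of an ideal path. This path is driven by randomness that is independent of the data and of $\mathbf x$, and independent across trees.*

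(d) *Under Assumption 2, $\sup_z|F_1-H_\theta|\to0$ in probability. Under Assumption 2(a), $\theta$ also differs by $o_P(1)$ from the fraction of the terminal cell on which the signal differs from $f(\mathbf x)$.*

**Proof.** Put $L=\log n$, $T_-=\lfloor\log_2(a/L^4)\rfloor$, and $T_+=\lceil\log_2(aL)\rceil$. Both depths are of order $L$, and $T_+-T_-=O(\log L)$.

*Step 1: Concentration.* There are $e^{O(L^2)}$ subcubes $C\subseteq\{-1,1\}^q$ with at most $T_-$ fixed coordinates, and each has $a\Pr(C)\ge L^4$. Consider an event $\{\mathbf x\in C,\ f=b,\ y\le z\}$. By Bernstein's inequality, its frequency among the tree's rows is within $L^{-1/2}\Pr(C)$ of its probability, except with probability $e^{-\Omega(L^3)}$. For sampling with replacement, apply the inequality once to the training set and once to the resample.

Take a union bound over $C$, $b$, and a grid of $O(L^{1/2})$ quantiles of $G_b$, using both $y\le z$ and $y<z$. We obtain an event $\mathcal E$, of probability tending to one, on which all these frequencies are accurate to $o(1)\Pr(C)$, uniformly in $z$.

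On $\mathcal E$, consider a node of depth less than $T_-$ whose cell $h$ has dimension $m$. Splitting on an unused relevant predictor $j$ reduces the sum of squares per row by

$$(\mu_1-\mu_0)^2\big(g_j(h)/2^m\big)^2+o(1).$$

For a noise predictor, the reduction is $o(1)$. Because $s$ is fixed, turns at these depths are split as (a) describes.

Under Assumption 2(a), on $\mathcal E$, terminal nodes have depth at most $T_-$, which gives (d). Under Assumption 2(b), $F_1=H_\theta$ exactly.

*Step 2: Turns occur early.* A tree has at most $a$ terminal nodes, so the path reaches depth $T_+$ with probability at most $a2^{-T_+}\le1/L$.

Draw the candidate sets and tie-breaking orders along the path in advance, independently for each depth. Call a depth an *opportunity* if its candidates include a relevant predictor, and let $p\ge\gamma$ be the probability of this event. Call the path *active* at a node that has more than $\nu$ rows and a visible predictor.

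Fix an integer $K$. Let $\mathcal A_K$ be the event that $\mathcal E$ holds, the first $K$ opportunities precede $T_-$, and the path is active at all of them. Given the past, an active opportunity is a turn with probability at least $1/s$. On $\mathcal E$, at most $s$ turns precede $T_-$. Hence

$$\Pr(\mathcal A_K)\le\eta_K:=\Pr(\mathrm{Bin}(K,1/s)\le s),$$

and $\eta_K\to0$ as $K\to\infty$.

The probability that one of the first $K$ opportunities lies in $[T_-,T_+]$ is at most

$$\Pr(\mathrm{Bin}(T_-,p)<K)\;p\,(T_+-T_-+1)\le\frac{K(T_+-T_-+1)}{T_-+1}\to0.$$

Here we used $E[1/(1+\mathrm{Bin}(T,p))]\le1/((T+1)p)$.

Exclude these events and the complement of $\mathcal E$. Let $\sigma$ be the depth of the first split on a hidden predictor, with $\sigma=\infty$ if there is none. Up to depth $\sigma$, a path that has become inactive stays inactive. Therefore every turn up to depth $\sigma$ is among the first $K$ opportunities and precedes $T_-$.

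*Step 3: Hidden predictors are not chosen.* This step adapts the coupling idea of Tan et al. (2024). Suppose $\sigma<\infty$. Let $j$ be the predictor used at depth $\sigma$, and let $J$ be the set of relevant predictors used earlier. Each $i\in J$ was used at its $r_i$-th appearance as a candidate, for some $r_i\le K$. There are at most $s(K+1)^s$ patterns $(j,J,(r_i))$.

Fix a pattern and condition on $\mathbf x_J$. We may assume that $j$ is hidden in the cell $C$ determined by $\mathbf x_J$, since otherwise the pattern cannot occur. Within $C$, predictor $j$ is then a fair sign independent of the signal, and hence of the response. Replace column $j$ of the training set by fresh fair signs on the rows outside $C$. The new column consists of independent fair signs. It is independent of the responses, the columns in $J$, and the noise columns.

Grow an auxiliary path for at most $T_+$ steps on the modified data, with the same sampled rows, candidate sets, and tie-breaking orders. It splits on $i\in J$ at the $r_i$-th appearance of $i$. At other depths, it uses the best candidate from the group consisting of $j$ and the noise predictors. It stops if these instructions conflict or cannot be carried out.

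Condition on the responses, the columns in $J$, the sampled rows, and the appearances of the relevant predictors other than $j$. The $q-s+1$ members of the group are then exchangeable. So the auxiliary path uses $j$ with probability at most $T_+/(q-s+1)\to0$.

If the actual path follows the pattern, then the auxiliary path does use $j$. Indeed, unless it uses $j$ sooner, it agrees with the actual path down to depth $\sigma$. All rows at that node lie in $C$, where column $j$ is unchanged, so $j$ wins there too. Summing over patterns shows that (a) fails with probability at most $\eta_K+o(1)$. Let $K\to\infty$.

*Step 4: The path finishes.* Under the condition in (b), put $T=\min(T_-,\lfloor\log_2(a/\nu)\rfloor-1)$. Then $\gamma T\to\infty$, and so $\texttt{mtry}\to\infty$. On $\mathcal E$, the path stops before depth $T$ only if all candidates at some node have already been used. This has probability at most $T(T/q)^{\texttt{mtry}}\to0$. With probability tending to one, the first $K$ opportunities precede $T$. Outside $\mathcal A_K$, the cell at one of them has no visible predictor, and by (a) it never changes again. This proves (b).

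For (c), choose one relevant candidate uniformly at each opportunity. These choices are independent and uniform on $\{1,\dots,s\}$. Skipping those that are not visible, they drive an ideal path. An opportunity has two or more relevant candidates with probability at most $s^2\gamma\to0$. By (a), (b), and Step 2, the two paths end in the same cell except with probability $\eta_K+o(1)$. □

The proof of Theorem 1 needs four facts about random functions. An *$m$-tree* is a decision tree on $\{-1,1\}^N$ whose leaves all have dimension $m$. The first fact is that no tree, even one chosen with full knowledge of the function, can make rare cells common.

**Lemma 2.** *Let $\mathcal B$ contain at most a fraction $\varepsilon$ of the functions on $m$ bits. Let $m\le r\le N$ and $\lambda,t>0$, with $e^\lambda(2r)^{r-m}\varepsilon\le1/2$. For a random function on $N$ bits, with probability at least $1-\exp(-t2^{N-r})$, the fraction of leaves in $\mathcal B$ is at most*

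$$2^{m-r}\,\frac{\log(2r+4)+t}{\lambda}$$

*in every $m$-tree.*

**Proof.** A cell of dimension $r$ has at most $(2r)^{r-m}$ subcells of dimension $m$. Let $D$ be the largest number of disjoint ones that belong to $\mathcal B$. Disjoint cells are independent, so $\Pr(D\ge i)\le((2r)^{r-m}\varepsilon)^i$. Hence $Ee^{\lambda D}\le2$.

The number of $r$-trees is $\prod_{i=r+1}^Ni^{2^{N-i}}$, which is at most $(r+2)^{2^{N-r}}$ by Jensen's inequality. In a fixed $r$-tree, the variables $D$ of the $2^{N-r}$ leaves are independent. By Chernoff's bound and a union bound, with the stated probability their sum is at most $2^{N-r}(\log(2r+4)+t)/\lambda$ in every $r$-tree. Every $m$-tree refines an $r$-tree and has $2^{N-m}$ leaves. □

Take $r=m$, $t=1$, and $\varepsilon<1/2$. Then, for almost every signal, the fraction of leaves in $\mathcal B$ in every $m$-tree is at most

$$\frac{\log(2m+4)+1}{\log(1/(2\varepsilon))}.\tag{3}$$

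Call a function on $m$ bits *regular* if $|g_1|,\dots,|g_m|$ are distinct and

$$|w-2^{m-1}|+\sum_j|g_j|\le2^m/100.$$

**Lemma 3.** *Fix $\delta>0$ and a sufficiently large $m_0$. For all large $N$, with probability at least $1-2^{-N/5}$, a random function on $N$ bits has the following property. In every $m_0$-tree, all but a fraction $\delta$ of the leaves are regular and have only regular ancestors.*

**Proof.** For $i\ne j$, each of the events $g_i=g_j$ and $g_i=-g_j$ has probability $b_{m-1}$. Each of $w-2^{m-1},g_1,\dots,g_m$ has mean zero and standard deviation $2^{m/2-1}$. By a union bound and Markov's inequality, a random function on $m$ bits is irregular with probability at most $2^{-m/3}$ for large $m$.

For $m\ge m_0$ with $r=m+\lceil\sqrt m\rceil\le N$, apply Lemma 2 with $\lambda=1$ and $t=m$. The fraction of irregular cells of dimension $m$ is then at most $2m2^{-\sqrt m}$ in every tree, except with probability $\exp(-m2^{N-r})\le e^{-N/2}$. These fractions sum to at most $\delta$ when $m_0$ is large.

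Each remaining $m$ exceeds $N-\lceil\sqrt N\rceil$. The probability that any cell of such a dimension is irregular is at most $(2N)^{\lceil\sqrt N\rceil}2^{-m/3}\le2^{-N/4}$. Sum the exceptional probabilities over $m$. □

A *leader* of a cell is a visible predictor that maximizes $|g_j|$. Define *hard* cells recursively. A trap is hard. A cell with a visible predictor is hard if, for every leader, at least one of the two resulting halves is hard. A hard cell is never constant.

**Lemma 4.** *For large $m$, every regular function on $m$ bits has the same Chow parameters as some hard function.*

**Proof.** Let $j$ be the unique leader and $d=m-1$. The two halves contain $w_\pm=(w\pm g_j)/2$ ones, and both numbers are within $2^d/100$ of $2^{d-1}$. We construct sets $B_\pm\subseteq\{-1,1\}^d$ of sizes $w_\pm$ such that $B_+$ is hard and the points of the two sets together sum to $(g_i)_{i\ne j}$. The function with these halves has the required Chow parameters. Its unique leader is $j$, so it is hard.

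Write $w_+=w_1+w_2$, with $w_1$ even and $2\le w_1-w_2\le5$. On the face $v_1=1$, take $w_1/2$ pairs of points that are antipodal within the face. This face is a trap. On the face $v_1=-1$, take $\lfloor w_2/2\rfloor$ such pairs, and one more point if $w_2$ is odd. The resulting set $B_+$ has first coordinate sum between 2 and 5, and its other coordinate sums are at most 1 in absolute value. Its unique leader is the first coordinate, so $B_+$ is hard.

The points of $B_-$ must now sum to a vector of $\ell_1$ norm at most $2^d/50+d+4$, all of whose entries have the parity of $w_-$. If $w_-$ is odd, begin with any one point. The remaining target has even entries.

Two points that agree only in coordinate $i$ sum to $\pm2\mathbf e_i$, and there are $2^{d-2}$ disjoint such pairs for each $i$ and each sign. Add unused pairs of this kind until the target is met. For large $d$ this takes at most $2^d/16$ points in total, so unused pairs are always available. Finally, add unused antipodal pairs until the size is $w_-$. At least $2^{d-1}-2^d/16$ of these remain, which is enough. □

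**Lemma 5.** *For large $M$, a random function on $M$ bits is hard with probability at least $1-2^{-M/6}$.*

**Proof.** Fix $m_0$ large enough for Lemma 4 and for Lemma 3 with $\delta=1/2$. Grow the $m_0$-tree that always splits on the first maximizer of $|g_j|$. Condition on this tree and on the Chow parameters of its leaves.

The Chow parameters of the leaves determine those of every node, and hence every split. So the leaves are conditionally independent, and each is uniform among the functions with its Chow parameters. The conditioning also determines which nodes are regular.

By Lemma 3, except with probability $2^{-M/5}$, at least $2^{M-m_0-1}$ leaves are regular and have only regular ancestors. By Lemma 4, each of them is hard with conditional probability at least $2^{-2^{m_0}}$. If one of them is hard, then so is the root, because each ancestor was split on its unique leader. The root therefore fails to be hard with probability at most

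$$2^{-M/5}+\big(1-2^{-2^{m_0}}\big)^{2^{M-m_0-1}},$$

which is at most $2^{-M/6}$ for large $M$. □

**Proof of Theorem 1.** Fix an absolute constant $M$ for which Lemma 5 holds and (3), with $m=M$ and $\varepsilon=2^{-M/6}$, is at most $1/2$. For almost every signal, at least half of the leaves of every $M$-tree are then hard. Fix such a signal.

Given the data, all the randomness of one tree, and the noise coordinates of $\mathbf x$, that tree acts as a decision tree on $\{-1,1\}^s$. Cut it off at dimension $M$, and extend any larger leaf by splitting on unused predictors in index order. The result is an $M$-tree. Call its leaf containing $\mathbf x$ the *$M$-cell* of $\mathbf x$. The $M$-cell is hard with probability at least $1/2$.

Now reveal the path one node at a time, exposing a coordinate of $\mathbf x$ only when it is used. Suppose the path reaches a hard cell of dimension $M$. Call a later turn a *success* if both of the following hold:

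- A leader is among the candidates.
- If the current cell is hard and is split on a leader, then $\mathbf x$ falls in a hard half.

A given leader is a candidate with probability $\gamma$, and a turn occurs with probability at most $M\gamma$. The newly exposed coordinate is a fair sign. So each turn is a success with conditional probability at least $1/(2M)$. With probability at least $(2M)^{-M}$, there is no failure among the first $M$ later turns, however many of them occur. On the event in Lemma 1(a), there are at most $M$ later turns, and the cell changes only at turns. In the absence of a failure, the terminal cell is then hard.

Call the smaller of the terminal cell and the $M$-cell the *refined cell*. If the path stops above dimension $M$, the refined cell is the $M$-cell itself. Combining the two cases, the signal is nonconstant on the refined cell with probability at least $\frac12(2M)^{-M}-o(1)$.

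Given the data, the tree, and the noise coordinates, the refined cells partition $\{-1,1\}^s$. Each has at most $2^M$ points, all of which reach the same terminal node. At two such points with different signals, the values of $\theta$ sum to one. Therefore

$$E\theta\ge2^{-M-1}(2M)^{-M}-o(1).$$

Let $\bar\theta$ be the average of $\theta$ over the trees. By Lemma 1(d) and Jensen's inequality,

$$R(\hat F_0)=\Delta\,E\bar\theta^{\,2}+o(1)\ge\Delta\,(E\theta)^2+o(1).$$

Take $c_0=4^{-M-1}(2M)^{-2M}$. □

**Proof of Theorem 2.** Let $\xi_1,\dots,\xi_k$ come from the ideal paths of Lemma 1(c). Given $\mathbf x$, they are independent with law $P_{f,\mathbf x}$. Put $e_i=\sup_z|F_i-H_{\xi_i}|$. By Lemma 1, $E[e_i\mathbf 1\{\xi_i=0\}]\to0$ under Assumption 2, and $Ee_i\to0$ under Assumption 2(a).

(a) Choose $\alpha^*<\alpha'<\alpha''<\alpha$. Call $\mathbf x$ *typical* if $P_{f,\mathbf x}((0,1])\le\alpha'$. By Proposition 1 and Markov's inequality, there is $\kappa>0$ such that, for almost every signal, the atypical points have probability at most $e^{-\kappa\sqrt s}$.

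Fix $\delta>0$, and suppose that $\mathbf x$ is typical. By the law of large numbers and Markov's inequality, with probability tending to one, fewer than $\alpha''k$ trees have $\sup_z|F_i-G_{f(\mathbf x)}|>\delta$. For large $k$, every order statistic retained by $\hat F_\alpha$ is then within $\delta$ of $G_{f(\mathbf x)}(z)$. The loss never exceeds one, so $\limsup_nR(\hat F_\alpha)\le e^{-\kappa\sqrt s}+\delta^2$. Let $\delta\to0$.

(b) Symmetric trimming commutes with affine maps, including decreasing ones. So the trimmed pool of $H_{\xi_1},\dots,H_{\xi_k}$ is $H_{\hat\beta}$, where $\hat\beta$ is the trimmed mean of the $\xi_i$. Sorting does not increase $\ell_1$ distance, and therefore

$$\sup_z|\hat F_\alpha-H_{\hat\beta}|\le\frac1{(1-2\alpha)k}\sum_ie_i.$$

The right side tends to zero in mean. As $k\to\infty$, $\hat\beta$ converges in probability to the $\alpha$-trimmed mean of $P_{f,\mathbf x}$. This differs from $\beta_\alpha$ by at most

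$$\frac1{1-2\alpha}\int_0^1\big|P_{f,\mathbf x}([0,t])-P^*([0,t])\big|\,dt.$$

By Proposition 1, the mean of this bound over $f$ and $\mathbf x$ tends to zero as $s\to\infty$. Markov's inequality over $f$ gives the first claim. The second follows from $R(H_{\beta_\alpha})=\beta_\alpha^2\Delta$. □

**Proof of Proposition 3.** Write $\beta=\beta_\alpha$, and note that $\beta\le\beta_0\le\alpha^*<1/2$. The variable $H_\beta(y\mid\mathbf x)$ is uniform on $[0,1-\beta]$ when $f(\mathbf x)=0$ and uniform on $[\beta,1]$ when $f(\mathbf x)=1$. Both cases give the stated hit rate. Both densities are at most 2, so Theorem 2(b), with a sufficiently small tolerance, transfers this value to $\hat F_\alpha$.

If $\beta\le u$, the value is $(1-2u)/(1-\beta)$. If $\beta>u$, it is $1-u/(1-\beta)$. Each exceeds $1-2u$ when $0<\beta<1/2$. □

**Proof of Proposition 4.** Choose $\alpha'\in(\alpha^*,\alpha)$. Put $\eta=(\alpha-\alpha')/3$ and $\delta=\varepsilon\eta/3$. Call a point of a cell *atypical* if its ideal path, started in that cell, is trapped with probability above $\alpha'$. Let $\mathcal B$ be the set of functions on $M$ bits for which more than a fraction $\delta$ of the points are atypical. By Proposition 1, $\mathcal B$ has probability $O(e^{-\kappa\sqrt M})$.

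Fix $M$ so large that (3) is at most $\delta$ and Lemma 3 applies with $m_0=M$. Set $\gamma_0=\eta/M^3$. Define the $M$-cell as in the proof of Theorem 1. Call a tree *exceptional* at $\mathbf x$ if $\mathbf x$ is atypical in its $M$-cell or if that cell has an irregular ancestor. For almost every signal, this event has probability at most $3\delta$. Its conditional probability given the data and $\mathbf x$ therefore exceeds $\eta$ with probability at most $\varepsilon$.

Regular cells have visible predictors. So, on the events in Lemma 1(a) and (b), a tree that is not exceptional reaches its $M$-cell. At each later turn, a uniformly chosen visible candidate is uniform among the visible predictors. It is the only visible candidate except with conditional probability $M^2\gamma$. The rest of the path can thus be coupled to an ideal path, with failure probability at most $M^3\gamma\le\eta$, apart from failures of Lemma 1.

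Outside a set of data and points of probability $\varepsilon+o(1)$, a tree's terminal cell is therefore nonconstant with conditional probability at most $\alpha'+2\eta+o(1)<\alpha$. The trees are conditionally independent. The argument for Theorem 2(a) completes the proof. □

**Proof of Proposition 5.** Fix $z$, and let $d_i=F_i(z\mid\mathbf x)-G_{f(\mathbf x)}(z)$. The trimmed mean of the $d_i$ is at most the trimmed mean of the $|d_i|$ in absolute value. Restoring the deleted large values can only raise the latter, and it leaves at least $(1-\alpha)k$ terms. Hence

$$|\hat F_\alpha-G_{f(\mathbf x)}|\le\frac1{(1-\alpha)k}\sum_i|d_i|.$$

By Lemma 1(d), $d_i=\theta_i\,(G_{1-f(\mathbf x)}(z)-G_{f(\mathbf x)}(z))$ up to an error that vanishes in mean, uniformly in $z$. These main terms share one sign. So $k^{-1}\sum_i|d_i|$ equals $|\hat F_0-G_{f(\mathbf x)}|$ up to such an error. Square, integrate, and take expectations. □
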